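# Unbounded Gradient Noise and the Empirical Polyak–Łojasiewicz Condition Force Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for stochastic gradient descent with momentum (SGDM) on non-convex problems have been derived from two hypotheses at once: the gradient noise may be heavy-tailed, and the empirical risk satisfies the Polyak–Łojasiewicz (PL) condition on whichever dataset is drawn. We ask how non-convex such a problem can be when the losses are $L$-smooth. First, we characterize the losses whose empirical risks all share a PL constant. With bounded noise, they need not be convex in any smooth coordinates or Riemannian metric. Next, we show that noise which is unbounded in every direction leaves no room for non-convexity. A common PL constant $\mu$ makes every loss $\mu$-strongly convex, and even global convergence of gradient flow on all datasets makes every loss convex. If the gradients have dense range, one sample size $n>L/\mu$ suffices, and this threshold is exact. Finally, we determine how often the PL condition fails on a non-convex problem. For Weibull noise with tail parameter $\theta>1$ and scale $K$, under regularity conditions, the probability is $\exp(-(1+o(1))(rn/K)^{1/\theta})$, where $r$ is the infimum of the population gradient norm over points of negative curvature.

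## 1 Introduction

The PL condition is a standard way to obtain the rates of strongly convex optimization without assuming convexity (Karimi et al., 2016). In learning theory it is often imposed on the empirical risk $F_S$, where it yields both convergence bounds and generalization bounds (Charles & Papailiopoulos, 2018; Lei & Ying, 2021).

Recent work combines it with heavy-tailed gradient noise (Li & Liu, 2022; Tong et al., 2026). Our starting point is *High Probability Bounds for Non-Convex Stochastic Optimization with Momentum* (Anonymous, n.d.). That paper runs SGDM under sub-Weibull noise with stepsizes proportional to $1/\mu(S)$, where $\mu(S)$ is the PL constant of the sampled dataset. Its fast rates are stated for every confidence level, and $\mu(S)$ is absorbed into their constants. If those constants are to be deterministic, $\mu(S)$ must be bounded below on almost every dataset. Tong et al. (2026) explicitly assume such a bound for every dataset of every size.

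This hypothesis concerns all averages of the losses simultaneously, and the PL condition is not preserved by averaging. We therefore ask: *which non-convex problems have both heavy-tailed noise and PL empirical risks?*

Earlier work bears on the question from two sides. On the *structural* side, Boumal et al. (2026) prove that a single $C^\infty$ PL function on $\mathbb R^d$ is geodesically convex in some Riemannian metric. Martínez-Legaz (2009) characterizes finite families whose nonnegative combinations have no stationary points other than global minima. It is also classical that good behavior under *all linear perturbations* implies convexity, as in the quasiconvexity criterion of Crouzeix (1977); tilt stability is a local counterpart (Drusvyatskiy & Lewis, 2013). A learning problem, however, provides only rational mixtures of its losses. Its noise need not be additive, and it may produce no exact linear perturbation.

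On the *statistical* side, Mei et al. (2018) show that the empirical risk inherits the population landscape with high probability under sub-Gaussian gradient noise. Datasets with bad landscapes are known for particular models (Auer et al., 1996; Christof & Kowalczyk, 2024). To our knowledge, it has not been shown that the range of the noise alone forces such datasets to exist, nor has their probability been determined under heavy tails.

Our contributions are as follows.

- For arbitrary noise, we give an exact characterization of a common empirical PL constant. We also construct four losses with this property that no Riemannian metric makes simultaneously convex. Thus the theorem of Boumal et al. (2026) does not extend from functions to learning problems.
- For noise unbounded in every direction, we prove that the empirical PL condition with constant $\mu$ is *equivalent* to $\mu$-strong convexity of every loss. Convexity follows even without a common constant or any rate of convergence. The condition on the noise cannot be weakened.
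- We give quantitative versions for noise of finite range and for a single sample size. The latter has an exact constant.
- We bound the probability that the empirical PL condition fails from both sides. For Weibull tails with $\theta>1$, the exponents match, including their constants, under a mild nondegeneracy condition.

The mechanism is that an outlier can contribute an arbitrarily large gradient but only bounded curvature. A small fraction of outliers can therefore move a stationary point onto any region of non-convexity while barely changing the curvature there.

Section 2 gives the preliminaries, Section 3 the main results, and Section 4 the conclusions. Appendix A summarizes the results, and Appendices B and C contain the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a measurable loss and $\mathbb P$ a distribution on $\mathcal Z$. For $S=(z_1,\dots,z_n)\in\mathcal Z^n$, write

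$$F(x)=\mathbb E_{z\sim\mathbb P}f(x;z),\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x;z_i).$$

We assume $F(0)<\infty$. More generally, a *risk* is a function $F_Q=\mathbb E_{z\sim Q}f(\cdot;z)$ with $F_Q(0)<\infty$. The closed ball of radius $\rho$ about the origin is $\mathcal B(\rho)$.

For a differentiable function $H$, put

$$D_H(y,x)=H(y)-H(x)-\langle\nabla H(x),y-x\rangle.$$

We call $H$ *$m$-strongly convex* on a convex set if $D_H(y,x)\ge\frac m2\|y-x\|^2$ there, and we allow $m\le0$. For $\mu>0$, we call $H$ *$\mu$-PL* if

$$H(x)-H(y)\le\frac1{2\mu}\|\nabla H(x)\|^2\qquad\text{for all }x,y.\tag{1}$$

Let $\mu(S)$ be the supremum of the constants for which $F_S$ is PL, with $\mu(S)=0$ if there are none.

We call $H$ *benign* if $H(x_t)\to\inf H$ along the gradient flow $\dot x_t=-\nabla H(x_t)$ from every initial point. Smooth PL functions and smooth convex functions are benign. A stationary point that is not a global minimizer is *spurious*. A function with a spurious stationary point is neither PL nor benign.

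### 2.2 Assumptions

The first assumption is in force throughout.

**Assumption 2.1.** For every $z$, the gradient of $f(\cdot;z)$ is $L$-Lipschitz.

We measure the range of the noise by

$$R=\inf_{\|u\|=1}\ \sup_{z\in\mathcal Z}\ \langle\nabla f(0;z),u\rangle.$$

In Section 3.3, the supremum is the essential supremum under $\mathbb P$.

**Assumption 2.2.** The noise is unbounded in every direction, that is, $R=\infty$.

*Remark 2.3.* By smoothness, this condition does not depend on the base point $0$. It requires no density and no lower bound on the tails. It holds for nondegenerate Gaussian noise and for independent symmetric Weibull coordinates.

The generalization proofs of Anonymous (n.d.) and Tong et al. (2026) also use finiteness of $B=\sup_z\|\nabla f(0;z)\|$. Formally, they therefore concern tails truncated at $B$. Assumption 2.2 describes the untruncated model, and Theorem 3.7(1) treats the truncated one.

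The remaining assumptions are used only in Section 3.3.

**Assumption 2.4.** Every loss is $C^2$, and $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Assumption 2.5.** There are $a>0$ and $b\ge0$ such that, for all $x,z$,

$$\langle\nabla f(x;z)-\nabla f(0;z),x\rangle\ge a\|x\|^2-b.$$

*Remark 2.6.* The growth in Assumption 2.4 holds if $F$ is PL with a unique minimizer, since PL implies quadratic growth (Karimi et al., 2016). Assumption 2.5 excludes failures at infinity. It is needed only for our upper bounds on the failure probability.

## 3 Main Results

### 3.1 The Empirical PL Condition with General Noise

**Theorem 3.1.**

*(1). Suppose that, for infinitely many $n$, $F_S$ is benign for every $S\in\mathcal Z^n$. Then, for all $x,y\in\mathbb R^d$, $t\in[0,1]$, $\epsilon>0$ and $z_1,\dots,z_k\in\mathcal Z$, there is $w\in\mathbb R^d$ with*

$$f(w;z_i)\le(1-t)f(x;z_i)+tf(y;z_i)+\epsilon\qquad(i=1,\dots,k).$$

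*(2). For $\mu>0$, the following are equivalent:*

- *(a) For infinitely many $n$, every $S\in\mathcal Z^n$ has $\mu(S)\ge\mu$.*
- *(b) For all $x,y$ there is a vector $v$ such that*

$$f(y;z)\ge f(x;z)+\langle\nabla f(x;z),v\rangle+\frac\mu2\|v\|^2\qquad\text{for every }z.\tag{2}$$

- *(c) Every risk is $\mu$-PL.*

*Remark 3.2.* Part (1) says that a single model can match a random choice between two models on all the given examples at once. This is an approximate form of convexlikeness in the sense of Fan (1953). The hypothesis is not preserved under limits, so one cannot pass from rational to real weights. We instead join gradient flows continuously and apply Brouwer's theorem. Related ideas appear in the theory of Chebyshev sets (Klee, 1961) and in minimax theorems based on uniqueness of minimizers (Ricceri, 2017).

Part (2) is a quantitative counterpart of the result of Martínez-Legaz (2009), and it is also proved by duality. Inequality (2) is strong convexity with $y-x$ replaced by $v$. By (c), a separate PL assumption on the population risk is redundant.

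One might expect $v$ to come from a change of variables. In general it does not.

**Theorem 3.3.** *There are four nonnegative $C^\infty$ losses on $\mathbb R^2$, with bounded Hessians and bounded pairwise gradient differences, such that $\mu(S)\ge1/20$ for every dataset, but no smooth Riemannian metric makes all four geodesically convex.*

*Remark 3.4.* In particular, no smooth diffeomorphism makes them all convex. Each single empirical risk does have a convexifying metric, by Theorem 1.10 of Boumal et al. (2026). The obstruction to a common one is the failure of interpolation in the order on symmetric matrices, a phenomenon going back to Kadison (1951).

### 3.2 The Empirical PL Condition with Unbounded Noise

#### 3.2.1 Convexity

The following is our main result.

**Theorem 3.5.**

*(1). Under Assumption 2.2, every loss is convex if and only if, for infinitely many $n$, $F_S$ is benign for every $S\in\mathcal Z^n$. In particular, if $\mu(S)>0$ for every dataset, then every loss is convex.*

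*(2). Under Assumption 2.2, for $\mu>0$, every loss is $\mu$-strongly convex if and only if, for infinitely many $n$, every $S\in\mathcal Z^n$ has $\mu(S)\ge\mu$.*

*(3). Conversely, let $\mathcal Z\subset\mathbb R^d$ be contained in a half-space. There are non-convex losses satisfying Assumption 2.1 for some $L$, with $\nabla f(0;z)=z$ and $\mu(S)\ge1/2$ for every dataset.*

*Remark 3.6.* With uniformly smooth losses and noise unbounded in every direction, a theorem that assumes a common empirical PL constant is thus a theorem about strongly convex losses. Part (1) shows that a weaker landscape assumption cannot avoid convexity, as long as it guarantees convergence from every initial point on every dataset.

In the setting of part (2), generalization needs no uniform convergence. If $x^*$ minimizes $F$, strong convexity of $F_S$ and smoothness of $F$ give

$$F(x)-F(x^*)\le\frac L{\mu^2}\Big(\|\nabla F_S(x)\|^2+\|\nabla F_S(x^*)\|^2\Big)$$

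for every $x$, including the last iterate of SGDM. The last term involves only an average of independent centered vectors, and no relation between $n$ and $d$ is required.

#### 3.2.2 Quantitative Bounds

**Theorem 3.7.** *Let $0<\mu\le L$.*

*(1). Suppose $0<R<\infty$ and condition (a) of Theorem 3.1 holds. For $0\le\rho<R/L$, every risk $H$ is $m$-strongly convex on $\mathcal B(\rho)$, where*

$$m=\mu-(L-\mu)\frac{\|\nabla H(0)\|+L\rho}{R-L\rho}.$$

*(2). Suppose $\{\nabla f(x;z):z\in\mathcal Z\}$ is dense in $\mathbb R^d$ for every $x$. If, for a single $n\ge2$, every $S\in\mathcal Z^n$ has $\mu(S)\ge\mu$, then every loss is*

$$\frac{n\mu-L}{n-1}\text{-strongly convex}.$$

*This constant is best possible for every $n\ge2$ and $0<\mu<L$.*

*Remark 3.8.* Write $\kappa=L/\mu$. The gradient flow of a $\mu$-PL function started at $0$ has length at most $\|\nabla H(0)\|/\mu$ (Karimi et al., 2016). By part (1), once $R\ge3\kappa^2\|\nabla H(0)\|$, the risk $H$ is $\mu/2$-strongly convex on a ball containing this whole trajectory. Truncating the tails far out therefore only moves the non-convexity away from the trajectory.

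In part (2), strong convexity begins exactly when $n>\kappa$. This is also when $L/(n\mu)$, the scale of stability bounds under PL (Lei & Ying, 2021), drops below one.

### 3.3 The Probability That the Empirical PL Condition Fails

A non-convex problem may still satisfy the PL condition on most datasets. Let $S\sim\mathbb P^n$, and put

$$\xi(z)=\nabla f(0;z)-\nabla F(0),\qquad\bar\xi=\frac1n\sum_{i=1}^n\xi(z_i).$$

With $\inf\emptyset=\infty$, define

$$r_-=\inf\{\|\nabla F(x)\|:\lambda_{\min}(\nabla^2F(x))<0\},$$

$$r_0=\inf\{\|\nabla F(x)\|:\lambda_{\min}(\nabla^2F(x))\le0\}.$$

**Theorem 3.9.** *Suppose Assumption 2.4 holds. The following bounds hold for all large $n$, with positive constants $C,c,\lambda$ independent of $n$.*

*(1). If Assumption 2.2 holds and $f(\cdot;z)$ is non-convex with positive probability, then*

$$\Pr(\mu(S)=0)\ge e^{-Cn}.$$

*(2). If $\lambda_{\min}(\nabla^2F(x_0))<0$, then every neighborhood of $-\nabla F(x_0)$ contains an open ball $U$ such that*

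$$\Pr(\mu(S)=0)\ge\Pr(\bar\xi\in U)-e^{-cn}.$$

*(3). If Assumption 2.5 holds, then for each $0<r<r_0$,*

$$\Pr(\mu(S)<\lambda)\le\Pr(\|\bar\xi\|>r)+e^{-cn}.$$

**Theorem 3.10.** *Suppose Assumptions 2.4 and 2.5 hold and $F$ is not convex. Let $\xi$ be rotation invariant, with*

$$-\log\Pr(\|\xi\|>t)\sim(t/K)^{1/\theta}\qquad(t\to\infty)$$

*for some $K>0$ and $\theta>1$. Then*

$$(r_0/K)^{1/\theta}-o(1)\ \le\ -\frac{\log\Pr(\mu(S)=0)}{n^{1/\theta}}\ \le\ (r_-/K)^{1/\theta}+o(1).$$

*Remark 3.11.* The two constants agree whenever every point with $\lambda_{\min}(\nabla^2F)=0$ is a limit of points of negative curvature. For example, take

$$f(x;z)=(x+z/2)^2+3\sin^2x$$

with symmetric Weibull $z$. Up to a constant, $F$ is the standard non-convex PL example of Karimi et al. (2016). Here $r_0=r_-=\pi+\arccos(1/3)-2\sqrt2\approx1.544$.

If $F$ is PL with a unique minimizer, then $r_0>0$. For a non-convex such $F$, under Assumptions 2.4 and 2.5 and with rotation-invariant Weibull noise, the theorems give

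$$-\log\Pr(\mu(S)=0)\asymp n^{\min\{1,1/\theta\}}.$$

The case $\theta\le1$ follows from parts (1) and (3) of Theorem 3.9 and Bernstein's inequality. Part (3) is a landscape transfer argument in the spirit of Mei et al. (2018), and the lower bounds show how far any such argument can go.

These results do not contradict bounds for SGDM that are conditional on a PL dataset. They identify the confidence levels at which that hypothesis is available. When $\theta>1$ and $r_0=r_-=r>0$, the boundary is $\log(1/\delta)\sim(rn/K)^{1/\theta}$. Beyond it, a stepsize proportional to $1/\mu(S)$ is undefined with probability greater than $\delta$.

## 4 Conclusions

For uniformly smooth losses, the range of the gradient noise decides whether the empirical PL condition is more general than strong convexity. With bounded noise it is more general, even up to a change of metric. With noise unbounded in every direction the two conditions coincide. A non-convex heavy-tailed analysis must therefore allow the condition to fail, and we have determined the exponent of that failure for Weibull tails.

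Our probability estimates are asymptotic for a fixed problem, and we have not tracked their dependence on $d$. We also leave open the characterization of problems on which gradient flow succeeds only from almost every initial point.

## References

Anonymous. High probability bounds for non-convex stochastic optimization with momentum. Manuscript under review, n.d.

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems*, 1996.

N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In *ICML*, 2018.

C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. *Constructive Approximation*, 2024.

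J.-P. Crouzeix. *Contributions à l'étude des fonctions quasiconvexes*. Thesis, Université de Clermont-Ferrand II, 1977.

D. Drusvyatskiy and A. S. Lewis. Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM Journal on Optimization*, 23, 2013.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 81:901–920, 1959.

R. V. Kadison. Order properties of bounded self-adjoint operators. *Proceedings of the American Mathematical Society*, 2, 1951.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

V. Klee. Convexity of Chebyshev sets. *Mathematische Annalen*, 142, 1961.

Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In *ICLR*, 2021.

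S. Li and Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. In *ICML*, 2022.

J. E. Martínez-Legaz. What is invexity with respect to the same η? *Taiwanese Journal of Mathematics*, 13, 2009.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774, 2018.

A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. *Theory of Probability and Its Applications*, 14, 1969.

B. Ricceri. On a minimax theorem: an improvement, a new proof and an overview of its applications. *Minimax Theory and its Applications*, 2, 2017.

Q. Tong, M. Ikeda, and R. Kawasumi. High-probability guarantees for SGD under β-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

## A Summary of Results

| Theorem | Noise | Main hypothesis | Conclusion |
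|---|---|---|---|
| 3.1(2) | Arbitrary | $\mu(S)\ge\mu$ for all $S$ | Equivalent to (2) |
| 3.3 | Bounded | $\mu(S)\ge\mu$ for all $S$ | No common convexifying metric in general |
| 3.5(1) | $R=\infty$ | All $F_S$ benign | Equivalent to convex losses |
| 3.5(2) | $R=\infty$ | $\mu(S)\ge\mu$ for all $S$ | Equivalent to $\mu$-strongly convex losses |
| 3.7(1) | $0<R<\infty$ | $\mu(S)\ge\mu$ for all $S$ | Curvature at least $\mu-\mathcal O(1/R)$ on fixed balls |
| 3.7(2) | Dense range | $\mu(S)\ge\mu$ at one size $n$ | Curvature at least $(n\mu-L)/(n-1)$, sharp |
| 3.9(1) | $R=\infty$ | Non-convex losses | Failure probability at least $e^{-Cn}$ |
| 3.10 | Weibull, $\theta>1$ | Non-convex $F$, $r_0=r_-=r>0$ | Failure probability $e^{-(1+o(1))(rn/K)^{1/\theta}}$ |

## B Auxiliary Lemmas

The first lemma turns descent on each empirical risk into simultaneous descent on several losses.

**Lemma B.1.** *Suppose the hypothesis of Theorem 3.1(1) holds. Fix $z_1,\dots,z_k$, points $x,y$, and $t\in[0,1]$. Put*

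$$f_i=f(\cdot;z_i),\qquad a_i=(1-t)f_i(x)+tf_i(y),\qquad\Phi=\max_i(f_i-a_i).$$

*For every $w_0\in\mathbb R^d$, $\rho\in(0,\infty]$ and $\epsilon>0$, there is $w$ satisfying one of the following:*

- *(i) $\|w-w_0\|\le\rho$ and $\Phi(w)\le\epsilon$;*
- *(ii) $\|w-w_0\|=\rho$ and $\Phi(w)\le\Phi(w_0)+\epsilon$.*

*Proof.* Let $\Delta$ be the probability simplex in $\mathbb R^k$, and write $F_p=\sum_ip_if_i$. By hypothesis, $F_p$ is benign for a dense set of $p\in\Delta$. Fix $\eta\in(0,1)$ and let

$$\Delta_\eta=\{(1-\eta)p+\eta\mathbf 1/k:p\in\Delta\}.$$

**(1.)** We construct a continuous map $X:\Delta_\eta\times[0,1]\to\mathbb R^d$ such that

$$X(p,0)=w_0,\qquad F_p(X(p,\tau))\le F_p(w_0)+\eta,\qquad F_p(X(p,1))\le\inf F_p+\eta.\tag{3}$$

Fix $\omega>0$. Triangulate $\Delta_\eta$, and let $\chi_1,\dots,\chi_N$ be the piecewise linear hat functions of the vertices. At each point they sum to one, and at most $k$ of them are nonzero.

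The coordinates of points in $\Delta_\eta$ are at least $\eta/k$. For a fine enough triangulation, we can therefore choose $q_j\in\Delta$ such that $F_{q_j}$ is benign and $e^{-\omega}p\le q_j\le e^\omega p$ coordinatewise whenever $\chi_j(p)>0$. Since the losses are nonnegative, such $p$ satisfy

$$e^{-\omega}F_p\le F_{q_j}\le e^\omega F_p\qquad\text{on all of }\mathbb R^d.\tag{4}$$

Let $\phi_j^s$ be the gradient flow of $F_{q_j}$ at time $s$. By smoothness, it exists for all times and is jointly continuous in time and initial point.

Set $C_0=\{w_0\}$. Given a compact set $C_{j-1}$, Dini's theorem provides $T_j$ such that

$$F_{q_j}(\phi_j^s(w))\le\inf F_{q_j}+\omega\qquad(w\in C_{j-1},\ s\ge T_j/k).$$

Let $C_j=\{\phi_j^s(w):w\in C_{j-1},\,0\le s\le T_j\}$, which is again compact. Define

$$X(p,\tau)=\phi_N^{\tau T_N\chi_N(p)}\circ\cdots\circ\phi_1^{\tau T_1\chi_1(p)}(w_0).$$

At most $k$ of these flows run for positive time. By (4), each multiplies $F_p$ by at most $e^{2\omega}$. Hence

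$$F_p(X(p,\tau))\le e^{2k\omega}F_p(w_0).$$

Some $j$ has $\chi_j(p)\ge1/k$. When $\tau=1$, the value of $F_p$ just after that flow is at most $e^{2\omega}(\inf F_p+\omega)$. At most $k-1$ active flows follow it, so

$$F_p(X(p,1))\le e^{2k\omega}(\inf F_p+\omega).$$

Since $0\le\inf F_p\le F_p(w_0)\le\max_if_i(w_0)$, a small enough $\omega$ gives (3).

**(2.)** Let $\Pi$ denote Euclidean projection, and put $g(w)=(f_i(w)-a_i)_{i\le k}$. By Brouwer's theorem, the map

$$(p,\tau)\longmapsto\Big(\Pi_{\Delta_\eta}\big(p+g(X(p,\tau))\big),\ \Pi_{[0,1]}\big(\tau+\rho-\|X(p,\tau)-w_0\|\big)\Big)$$

has a fixed point $(p,\tau)$. If $\rho=\infty$, the second component is understood to be $1$. Set $w=X(p,\tau)$.

The first component says that $p$ maximizes $\langle\cdot,g(w)\rangle$ on $\Delta_\eta$. With $A=\max_ia_i$, nonnegativity of the losses gives

$$\langle p,g(w)\rangle=(1-\eta)\Phi(w)+\frac\eta k\sum_ig_i(w)\ge(1-\eta)\Phi(w)-\eta A.\tag{5}$$

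The second component excludes $\tau=0$, because $X(p,0)=w_0$ and $\rho>0$.

If $\tau=1$, then $\|w-w_0\|\le\rho$. Since $\sum_ip_ia_i\ge\inf F_p$, (3) gives $\langle p,g(w)\rangle\le\eta$.

If $0<\tau<1$, then $\|w-w_0\|=\rho$, and (3) gives $\langle p,g(w)\rangle\le\Phi(w_0)+\eta$.

For small enough $\eta$, (5) yields (i) in the first case and (ii) in the second. □

**Lemma B.2.** *Let $0<\mu<a$ and $M>0$. There is $c_0$ with the following property. If $\psi\in C^1$ is supported in $\mathcal B(M)$, with $|\psi|\le M$ and $\|\nabla\psi\|\le M$, and if $\|c\|\ge c_0$, then $H(x)=\frac a2\|x-c\|^2+\psi(x)$ is nonnegative and $\mu$-PL.*

*Proof.* For large $\|c\|$, the function $H$ is positive on $\mathcal B(M)$, so its minimum is $H(c)=0$. Outside this ball, $\|\nabla H\|^2=2aH$. Inside it, $\|\nabla H\|^2/(2H)\to a$ as $\|c\|\to\infty$, uniformly in $x$ and $\psi$. □

We use the following classical fact about degenerate Hessians.

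**Lemma B.3** (Hartman & Nirenberg, 1959, Lemma 2). *Let $H$ be $C^2$ on an open set $\Omega\subset\mathbb R^d$. Suppose the maximal rank of $\nabla^2H$ on $\Omega$ is $k<d$, attained at $x_1$. Then there is a $(d-k)$-dimensional affine subspace $E$ through $x_1$ such that $\nabla H$ is constant on the component of $E\cap\Omega$ containing $x_1$.*

Call $x$ *non-supporting* for $H$ if $D_H(y,x)<0$ for some $y$.

**Lemma B.4.** *Let $H\in C^2(\mathbb R^d)$ satisfy $H(x)/\|x\|\to\infty$, and let $x_0$ be non-supporting. For every $\epsilon>0$, there is a non-supporting point $x_1$ such that $\nabla^2H(x_1)$ is invertible and $\|\nabla H(x_1)-\nabla H(x_0)\|<\epsilon$.*

*Proof.* Let $\Omega$ be the set of non-supporting points whose gradient is at distance less than $\epsilon$ from $\nabla H(x_0)$. It is open and nonempty.

Suppose the Hessian is singular throughout $\Omega$. Lemma B.3 gives a line $\ell$ and a component $I$ of $\ell\cap\Omega$ on which $\nabla H$ is constant. All points of the closure of $I$ then have the same tangent affine function. Membership in $\Omega$ depends only on that function, so $I$ is closed in $\ell$. It is also open, so $I=\ell$. Thus $H$ is affine on a line, contradicting its growth. □

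**Lemma B.5.** *Suppose $H\in C^2$ has a spurious stationary point $x_1$ with invertible Hessian. There are $\rho,\epsilon>0$ such that every $\widetilde H\in C^1$ with $\sup_{\mathcal B(\rho)}\|\nabla\widetilde H-\nabla H\|\le\epsilon$ has a spurious stationary point.*

*Proof.* Put $A=\nabla^2H(x_1)$, and choose $y$ with $H(y)<H(x_1)$. Take a closed ball $V$ about $x_1$, of radius $s>0$, so small that $\min_VH>H(y)$ and

$$\|x-x_1-A^{-1}\nabla H(x)\|\le s/2\qquad(x\in V).$$

Let $\mathcal B(\rho)$ contain $V$ and $y$. For small $\epsilon$, the map $x\mapsto x-A^{-1}\nabla\widetilde H(x)$ sends $V$ into itself, and so has a fixed point $\widetilde x$. This point is stationary. Moreover,

$$\widetilde H(\widetilde x)-\widetilde H(y)\ge\min_VH-H(y)-2\rho\epsilon,$$

which is positive for small $\epsilon$. □

**Lemma B.6.** *Suppose the losses are $C^2$. For all $\rho,\epsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,*

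$$\sup_{\mathcal B(\rho)}\|\nabla^2F_S-\nabla^2F\|\le\epsilon,\qquad\sup_{\mathcal B(\rho)}\|\nabla F_S-\nabla F-\bar\xi\|\le\epsilon.$$

*Proof.* The Hessians are random elements of the separable Banach space of continuous matrix-valued functions on $\mathcal B(\rho)$, with norm at most $L$. By the law of large numbers in this space, the expectation of the first supremum tends to zero. Changing one example changes that supremum by at most $2L/n$. McDiarmid's inequality therefore bounds it by $\epsilon/\max\{1,\rho\}$ with the stated probability.

The function inside the second supremum vanishes at $0$. Integrating its derivative along segments from $0$ proves the second bound. □

## C Proof of Main Results

### C.1 Proof of Theorem 3.1

*Proof.* Part (1) is Lemma B.1 with $\rho=\infty$.

For part (2), assume (a) and fix $x,y$. For each $z$, the set of $v$ satisfying (2) is compact. It therefore suffices to satisfy (2) for finitely many examples $z_1,\dots,z_k$.

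Inequality (1) holds for $F_p=\sum_ip_if(\cdot;z_i)$ on a dense set of weights $p$. By continuity, it holds for all weights. Define

$$\Psi(v,p)=F_p(x)-F_p(y)+\langle\nabla F_p(x),v\rangle+\frac\mu2\|v\|^2.$$

This function is convex and coercive in $v$, and affine in $p$. The minimax theorem gives

$$\min_v\max_p\Psi(v,p)=\max_p\Big[F_p(x)-F_p(y)-\frac1{2\mu}\|\nabla F_p(x)\|^2\Big]\le0.$$

A minimizing $v$ satisfies (2) for $z_1,\dots,z_k$, which proves (b).

Under (b), averaging (2) gives, for every risk $H$,

$$H(y)-H(x)\ge\langle\nabla H(x),v\rangle+\frac\mu2\|v\|^2\ge-\frac1{2\mu}\|\nabla H(x)\|^2.$$

This proves (c), and (c) implies (a). □

### C.2 Proof of Theorem 3.3

*Proof.* Let

$$M_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $\|\alpha M_1+\beta M_2\|=\sqrt{\alpha^2+\beta^2}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set

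$$\psi_j(x)=\tfrac12\chi(\epsilon\log\|x\|)\,x^\top M_jx,\qquad\psi_j(0)=0.$$

These functions are smooth and compactly supported, and $\nabla^2\psi_j(0)=M_j$. Differentiation gives

$$\nabla^2\psi_j(x)=\chi(\epsilon\log\|x\|)M_j+\mathcal O(\epsilon)$$

uniformly in $x$. Fix $\epsilon$ so that the error has norm at most $1/20$.

Writing $x^{(1)}$ for the first coordinate, define

$$f_{1,\pm}(x)=C+bx^{(1)}+\tfrac9{20}\|x\|^2\pm\psi_1(x),$$

$$f_{2,\pm}(x)=C-bx^{(1)}+\tfrac9{20}\|x\|^2\pm\psi_2(x).$$

We choose $b$ below, and then $C$ to make the losses nonnegative. Their Hessians and gradient differences are bounded. Every empirical risk has the form

$$C+b(2s-1)x^{(1)}+\tfrac9{20}\|x\|^2+\alpha\psi_1+\beta\psi_2,$$

where $s\in[0,1]$, $|\alpha|\le s$ and $|\beta|\le1-s$.

If $s\in[1/4,3/4]$, the smallest eigenvalue of its Hessian is at least

$$\frac9{10}-\frac{\sqrt{10}}4-\frac1{20}>\frac1{20},$$

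so it is $1/20$-PL. Otherwise, the center of its quadratic part has norm at least $5b/9$. Lemma B.2 then shows that it is $1/20$-PL for a large enough $b$, independent of $s,\alpha,\beta$.

Suppose a Riemannian metric makes all four losses geodesically convex. Let $\Gamma=(\Gamma^1_{ij}(0))$ be the matrix of its Christoffel symbols with upper index $1$ at the origin. Positive semidefiniteness of the Riemannian Hessians there means

$$\tfrac9{10}I-b\Gamma\pm M_1\succeq0,\qquad\tfrac9{10}I+b\Gamma\pm M_2\succeq0.$$

If $A\pm M_j\succeq0$, testing on the two unit eigenvectors of $M_j$ gives $\operatorname{tr}A\ge2$. Hence

$$\tfrac95-b\operatorname{tr}\Gamma\ge2,\qquad\tfrac95+b\operatorname{tr}\Gamma\ge2.$$

Adding these gives a contradiction. □

### C.3 Proof of Theorem 3.5

*Proof.* **(1.)** Convex losses give convex, hence benign, empirical risks.

For the converse, fix an example $z_1$ and points $x,y$. Put $w_0=(x+y)/2$ and $c=L\|x-y\|^2/8$. By smoothness, every $z$ satisfies

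$$\big|f(w_0;z)-\tfrac12f(x;z)-\tfrac12f(y;z)\big|\le c.\tag{6}$$

Fix $\rho>0$ and $\epsilon\in(0,1)$. By Assumption 2.2 and compactness of the unit sphere, there are $z_2,\dots,z_k$ such that

$$\max_i\langle\nabla f(w_0;z_i),u\rangle>\frac{2c+1+L\rho^2/2}{\rho}\qquad\text{for every unit }u.$$

Define $\Phi$ as in Lemma B.1, with $t=1/2$. By (6), $\Phi(w_0)\le c$. If $\|w-w_0\|=\rho$, smoothness and (6) give

$$\Phi(w)\ge\max_i\langle\nabla f(w_0;z_i),w-w_0\rangle-\frac{L\rho^2}2-c>c+1.$$

Alternative (ii) of the lemma is therefore impossible. Alternative (i) provides $w$ with $\|w-w_0\|\le\rho$ and

$$f(w;z_1)\le\tfrac12f(x;z_1)+\tfrac12f(y;z_1)+\epsilon.$$

Letting $\rho,\epsilon\to0$ shows that $f(\cdot;z_1)$ is midpoint convex. Since it is continuous, it is convex.

**(2.)** Strong convexity is preserved by averaging and implies PL with the same constant.

Conversely, fix $x,y$, put $h=y-x$, and take $v$ from (2). For every $z$,

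$$\langle\nabla f(x;z),v-h\rangle+\frac\mu2\|v\|^2\le D_{f(\cdot;z)}(y,x)\le\frac L2\|h\|^2.\tag{7}$$

If $v\ne h$, Assumption 2.2 makes the left side unbounded above in $z$. Hence $v=h$, and (2) is $\mu$-strong convexity.

**(3.)** Suppose $\langle z,u\rangle\le c$ on $\mathcal Z$, where $\|u\|=1$. Choose a nonnegative, smooth, compactly supported $\psi$ whose Hessian has an eigenvalue below $-1$ somewhere. Set

$$f(x;z)=\tfrac12\|x+z\|^2+\psi(x+bu).$$

Every loss is non-convex, and $\nabla f(0;z)=z$ for large $b$. Let $\bar z$ be the mean of a dataset. In the variable $x'=x+bu$, its empirical risk equals

$$\tfrac12\|x'-(bu-\bar z)\|^2+\psi(x')$$

up to a constant. Since $\|bu-\bar z\|\ge b-c$, Lemma B.2 gives $\mu(S)\ge1/2$ for all $S$ once $b$ is large. □

### C.4 Proof of Theorem 3.7

*Proof.* **(1.)** Fix $x\in\mathcal B(\rho)$ and $y=x+h$, and take $v$ from (2). Put $E=\frac L2\|h\|^2-\frac\mu2\|v\|^2$. Taking the supremum over $z$ in (7) gives

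$$(R-L\rho)\|v-h\|\le E\le\frac L2\|h\|^2.$$

Thus $v=h+\mathcal O(\|h\|^2)$ and $E=\frac{L-\mu}2\|h\|^2+\mathcal O(\|h\|^3)$ as $h\to0$. Averaging the first inequality of (7) now gives

$$D_H(x+h,x)\ge\frac\mu2\|v\|^2-\frac{\|\nabla H(0)\|+L\rho}{R-L\rho}\,E=\frac m2\|h\|^2+\mathcal O(\|h\|^3).$$

Along any unit-speed segment in $\mathcal B(\rho)$, the derivative of $H$ is Lipschitz. The last display shows that the second derivative is at least $m$ wherever it exists. Integrating twice proves the claim.

**(2.)** With $h=y-x$, completing the square rewrites (1) as

$$D_H(y,x)\ge\frac\mu2\|h\|^2-\frac1{2\mu}\|\nabla H(x)+\mu h\|^2.\tag{8}$$

Fix $x,y,z$, and take $S=(z,\dots,z,z')$. By density, we can choose $z'$ to make $\|\nabla F_S(x)+\mu h\|$ arbitrarily small. Applying (8) to $F_S$, and smoothness to the last example, gives

$$\frac{n-1}nD_{f(\cdot;z)}(y,x)+\frac L{2n}\|h\|^2\ge\frac\mu2\|h\|^2.$$

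This is the claimed bound.

For sharpness, rescale to $L=1$. Put $m=(n\mu-1)/(n-1)\in(-1,\mu)$, and fix $a\in(\mu,1)$. Choose a smooth, even, compactly supported function with integral zero, values in $[m-a,1-a]$, and minimum $m-a$. It is the second derivative of a compactly supported function $\psi$.

Let $d=1$ and $\mathcal Z=\mathbb R\cup\{\star\}$, and define

$$f(x;z)=\tfrac12(x-z)^2\quad(z\in\mathbb R),\qquad f(x;\star)=\tfrac a2(x-c)^2+\psi(x).$$

All losses are $1$-smooth, and their gradients cover $\mathbb R$ at every $x$. For large $c$, Lemma B.2 makes $f(\cdot;\star)$ nonnegative and $\mu$-PL. This covers the dataset $(\star,\dots,\star)$. Every other dataset of size $n$ satisfies

$$F_S''\ge\frac{1+(n-1)m}n=\mu.$$

Finally, $\min_xf''(x;\star)=m$, so the constant cannot be improved. □

### C.5 Proof of Theorem 3.9

*Proof.* **(1.)** Non-convexity of a $C^1$ function is witnessed by $D(y,x)<0$ at a pair of points with rational coordinates. Hence there are fixed $x,y$ for which

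$$A=\{z:D_{f(\cdot;z)}(y,x)<0\}$$

has positive probability. Let $Q_0=(1-\beta)\mathbb P(\cdot\mid A)+\beta\mathbb P$ and $H=F_{Q_0}$. For small $\beta>0$, we have $D_H(y,x)<0$. Also $H\ge\beta F$, so Lemma B.4 applies. It gives points $x_1,y_1$ such that $D_H(y_1,x_1)<0$ and $\nabla^2H(x_1)$ is invertible.

Consider the vectors $\nabla F_{Q'}(x_1)$ as $Q'$ ranges over distributions with bounded density relative to $\mathbb P$. They form a convex set. Conditioning on events $\{\langle\nabla f(x_1;z),u\rangle>t\}$ shows, by Assumption 2.2, that this set lies in no half-space. It is therefore all of $\mathbb R^d$.

For $\epsilon>0$, choose such a $Q'$ with $\nabla F_{Q'}(x_1)=-\nabla H(x_1)/\epsilon$, and put

$$Q=\frac{Q_0+\epsilon Q'}{1+\epsilon}.$$

Then $\nabla F_Q(x_1)=0$. The risk $F_{Q'}$ is $L$-smooth whatever the value of $\epsilon$. For small $\epsilon$, it follows that $\nabla^2F_Q(x_1)$ is invertible and $D_{F_Q}(y_1,x_1)<0$. Thus $x_1$ is a spurious stationary point of $F_Q$.

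Apply Lemma B.6 and the law of large numbers under $Q$, and then Lemma B.5. They show that $Q^n(\mu(S)=0)\to1$. If $M$ bounds $dQ/d\mathbb P$, then

$$\mathbb P^n(\mu(S)=0)\ge M^{-n}Q^n(\mu(S)=0),$$

which proves part (1).

**(2.)** The point $x_0$ is non-supporting for $F$. Lemma B.4 gives a non-supporting point $x_1$ with invertible Hessian such that $g=-\nabla F(x_1)$ lies in the interior of the prescribed neighborhood. Then $x_1$ is a spurious stationary point of $F+\langle g,\cdot\rangle$.

Take $\rho,\epsilon$ from Lemma B.5 for this function. Let $U$ be an open ball about $g$, of radius at most $\epsilon/2$, inside the neighborhood. Suppose $\bar\xi\in U$ and the event of Lemma B.6 holds with tolerance $\epsilon/2$. Then $\nabla F_S$ is within $\epsilon$ of $\nabla F+g$ on $\mathcal B(\rho)$, so $F_S$ has a spurious stationary point.

**(3.)** Suppose $\|\bar\xi\|\le r$. Assumption 2.5 gives

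$$\langle\nabla F_S(x),x\rangle\ge a\|x\|^2-b-(\|\nabla F(0)\|+r)\|x\|.$$

Hence there is a deterministic $\rho\ge1$ such that

$$\|\nabla F_S(x)\|\ge\tfrac a2\|x\|\qquad(\|x\|\ge\rho).\tag{9}$$

Choose $\epsilon\in(0,a/2)$ with $r+2\epsilon<r_0$. By compactness, there is $\gamma>0$ such that $\nabla^2F\succeq2\gamma I$ on

$$\{x\in\mathcal B(\rho):\|\nabla F(x)\|\le r+2\epsilon\}.$$

On the event of Lemma B.6 with tolerance $\min\{\epsilon,\gamma\}$, we obtain

$$\|\nabla F_S(x)\|\le\epsilon\quad\Longrightarrow\quad\|x\|<\rho\ \text{ and }\ \nabla^2F_S(x)\succeq\gamma I.\tag{10}$$

Since $F_S\ge0$, every gradient flow trajectory reaches a point with gradient norm below $\epsilon$. From then on, (10) gives

$$\frac d{dt}\|\nabla F_S(x_t)\|^2\le-2\gamma\|\nabla F_S(x_t)\|^2.\tag{11}$$

Every trajectory therefore converges to a stationary point with positive definite Hessian. The basins of these points are open and disjoint, and they cover $\mathbb R^d$. By connectedness there is only one such point, $\hat x$. It is the global minimizer, because $F_S$ decreases along trajectories.

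If $\|\nabla F_S(x)\|\le\epsilon$, integrating (11) along the flow from $x$ gives

$$F_S(x)-F_S(\hat x)=\int_0^\infty\|\nabla F_S(x_t)\|^2dt\le\frac{\|\nabla F_S(x)\|^2}{2\gamma}.$$

Otherwise, (9) and $\|\hat x\|<\rho$ give

$$\|x-\hat x\|\le2\max\{\|x\|,\rho\}\le M\|\nabla F_S(x)\|,\qquad M=\max\{4/a,\,2\rho/\epsilon\}.$$

By smoothness, $F_S(x)-F_S(\hat x)\le\frac12LM^2\|\nabla F_S(x)\|^2$. Thus $\mu(S)\ge\lambda:=\min\{\gamma,1/(LM^2)\}$. □

### C.6 Proof of Theorem 3.10

*Proof.* We combine Theorem 3.9 with the single-large-jump estimate for Weibull sums (Nagaev, 1969), whose proof we include in the form needed. Put $\alpha=1/\theta\in(0,1)$.

**(1.) Lower bound on the probability.** Since $F$ is not convex, $r_-<\infty$. Fix $r>r_-$. Theorem 3.9(2) provides a ball $U\subset\mathcal B(r)$. Let $U'$ be the concentric ball of half the radius. By independence and the law of large numbers for the other $n-1$ examples,

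$$\Pr(\bar\xi\in U)\ge\tfrac12\Pr(\xi(z_1)\in nU')$$

for large $n$.

The ball $U'$ contains a set $\{tu:r_1<t\le r_2,\ u\in A\}$, where $0<r_1<r_2\le r$ and $A$ is a nonempty relatively open subset of the unit sphere. By rotation invariance, for some $c'>0$,

$$\Pr(\xi\in nU')\ge c'\big[\Pr(\|\xi\|>nr_1)-\Pr(\|\xi\|>nr_2)\big]=e^{-(1+o(1))(nr_1/K)^\alpha}.$$

The term $e^{-cn}$ in Theorem 3.9(2) is negligible because $\alpha<1$. Letting $r\downarrow r_-$ proves the right-hand inequality of the theorem.

**(2.) Upper bound on the probability.** There is nothing to prove if $r_0=0$. Otherwise, fix $0<r'<r<r_0$. There is a finite set of unit vectors such that $\|\bar\xi\|>r$ implies $\langle\bar\xi,u\rangle>r'$ for some $u$ in the set.

Fix one such $u$, let $Y=\langle\xi,u\rangle$, and take $0<\beta<K^{-\alpha}$. Then $\mathbb EY=0$, and

$$C_\beta:=\mathbb E\big[Y^2e^{\beta|Y|^\alpha}\big]<\infty.$$

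Put $s=\beta(nr')^{\alpha-1}$. On $\{Y\le nr'\}$ we have $sY\le\beta|Y|^\alpha$. Using $e^t\le1+t+t^2e^{\max\{t,0\}}$ and $\mathbb E[Y\mathbf 1_{Y\le nr'}]\le0$, we obtain

$$\mathbb E\big[e^{sY}\mathbf 1_{Y\le nr'}\big]\le1+C_\beta s^2.$$

A union bound and Markov's inequality now give

$$\Pr(\langle\bar\xi,u\rangle>r')\le n\Pr(\|\xi\|>nr')+\exp\big(-\beta(nr')^\alpha+C_\beta ns^2\big).$$

Here $ns^2=\mathcal O(n^{2\alpha-1})=o(n^\alpha)$. Sum over the finite set of directions and apply Theorem 3.9(3). Letting $\beta\uparrow K^{-\alpha}$ and $r'\uparrow r_0$ proves the left-hand inequality. □
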